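\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\tf}{\mathbb{H}}
\newcommand{\Al}{A_{\mathrm{lin}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Wind turbine towers with nonlinear dampers]{Polynomial stability of arbitrary order for wind turbine tower models with finitely many nonlinear dampers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the SCOLE model of a wind turbine tower with $C^2$ coefficients. The nacelle carries a linear passive device which damps its translation directly and leaves no mode undamped. We show that $n$ sliding masses, attached through sublinear dampers with explicit exponents, make the energy of strong solutions decay like $t^{-(4n+2)}$, up to a logarithmic factor. The exponent is optimal: in the worst case over initial data bounded in the graph norm, no continuous odd monotone damping of rank $n$ in the nacelle gives a larger one. In the same sense, finite-dimensional linear time-invariant feedback from the velocities of the nacelle cannot improve on $t^{-2}$. When the linear device damps only the rotation of the nacelle, as a hydrostatic transmission does, we obtain the exponent $4n+1$.
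\end{abstract}

\maketitle

\section{Introduction}

The natural place to damp the vibrations of a monopile wind turbine is the nacelle at the top of the tower. The nacelle is heavy, however, and the faster the tower vibrates, the less the nacelle moves. A damper mounted there has very little effect on the high modes, and the energy decays slowly. In this paper we ask how fast the energy can be made to decay by a passive, time-invariant device with finitely many moving parts. We show that nonlinear devices can be better than linear ones by an arbitrary power of $t$.

The standard description of the tower is the SCOLE model \cite{LitMar,ZhaWei},
\begin{subequations}\label{eq:scole}
\begin{align}
&\rho(x)w_{tt}(x,t)=-(EI(x)w_{xx}(x,t))_{xx},\qquad 0<x<1,\ t\ge0,\label{eq:s1}\\
&w(0,t)=w_x(0,t)=0,\label{eq:s2}\\
&mw_{tt}(1,t)-(EIw_{xx})_x(1,t)=F_1(t),\\
&Jw_{xtt}(1,t)+EI(1)w_{xx}(1,t)=F_2(t).
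\end{align}
\end{subequations}
Here $w$ is the deflection of the tower. The nacelle has mass $m>0$ and moment of inertia $J>0$, and a force $F_1$ and a torque $F_2$ act on it. Throughout the paper the density $\rho$ and the rigidity $EI$ are strictly positive functions in $C^2[0,1]$.

Static linear feedback from the velocity $w_t(1,t)$ and the angular velocity $w_{xt}(1,t)$ does not stabilize \eqref{eq:scole} exponentially \cite{LitMar,Rao}. Feedback from higher derivatives such as $w_{xxxt}(1,t)$ does \cite{Rao}, but these signals are hard to use. Fkirine and Paunonen \cite{FkiPau} proved, under conditions on the parameters, that the energy of classical solutions is $o(t^{-1})$ for velocity feedback, for a tuned mass damper (TMD), and for a hydrostatic transmission. Their resolvent estimate is analysed further in \cite{Zho}. Paunonen and Seifert \cite{PauSei} showed that the bound $O(t^{-1})$ persists for a class of monotone nonlinear feedbacks.

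Our first main result, Theorem~\ref{thm:main}, shows that every polynomial rate can be reached. Suppose that the nacelle carries a linear passive device which damps its translation directly and leaves no mode undamped. Combined force and torque feedback always has these properties, and a TMD has them under a non-resonance condition. Let $n$ parts of the nacelle, of arbitrarily small mass, slide against the rest of it. Each part is attached through a damper and without a spring, an arrangement known as a Lanchester damper \cite{Den}. If the $j$th damper responds to the relative velocity $y$ with the force
\[
c_j|y|^{p_j}\sgn y,\qquad c_j>0,\qquad p_j=\frac{4n+3-2j}{4n+3+2j},
\]
then the energy of every strong solution satisfies
\[
E(t)=O\bigl(t^{-(4n+2)}(\log t)^{2n+3/2}\bigr),\qquad t\to\infty .
\]
For example, one damper with $p_1=5/9$ gives the exponent $6$.

Our second main result, Theorem~\ref{thm:lower}, shows that $4n+2$ is the best possible exponent. We allow any finite-dimensional linear passive device together with any continuous odd monotone damping of rank at most $n$. This class contains all networks of $n$ symmetric dampers with continuous monotone laws between the moving parts. We prove that the worst-case energy over the unit ball of the graph norm is at least $ct^{-(4n+2)}$, with $c>0$ independent of the damping law. For finite-dimensional linear time-invariant controllers driven by the velocities of the nacelle, whether passive or not, the corresponding limit is $t^{-2}$ (Theorem~\ref{thm:linear}).

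Finally, we apply Theorem~\ref{thm:main} to the models of \cite{FkiPau} for non-uniform towers. Force control and the TMD lead to the exponent $4n+2$ under the non-resonance condition. Torque control, and the hydrostatic transmission with friction in both the pump and the motor, lead to $4n+1$.

The number $4n+2$ has a simple heuristic explanation. A linear damper removes the energy at frequency $s$ at the relative rate $1/|s|$, so by time $t$ it has dealt with $|s|\le t$. A Lanchester damper is most effective when its damping coefficient is comparable to $|s|$. If the coefficient is much smaller the mass stays at rest, and if it is much larger the mass is locked to the nacelle. A sublinear damper has the effective coefficient $|y|^{p-1}$, which grows as the vibration dies out, so its effective band moves to higher frequencies on its own. With our exponents the $j$th damper covers $t^{2j-1}\le|s|\le t^{2j+1}$. Above the frequency $t^{2n+1}$ a strong solution has energy $O(t^{-(4n+2)})$.

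Decay rates under monotone nonlinear damping have been studied extensively. We refer to \cite{LasTat,VanMar} for problems whose linear counterpart is exponentially stable, and to \cite{AmmBch,PauSei} for the polynomially stable case. The rates in these works are at best those of the linear problem. The well-posedness of a tower with a nonlinear TMD is treated in \cite{SinWei}. It is known that explicitly time-dependent damping can outperform constant damping \cite{GhiGob}. Engineers have also observed, by approximate methods, that the best tuning of a power-law damper depends on the amplitude and on the mode \cite{MaiJon,Rued}, and \cite{MaiJon} suggests that this may be an advantage. We are not aware of an earlier result in which time-invariant monotone damping improves the optimal polynomial exponent of a linear problem, or of a lower bound in terms of the rank of the damping.

Section~\ref{sec:back} sets up the framework and proves two linear estimates. Section~\ref{sec:upper} establishes the decay rate and Section~\ref{sec:lower} its optimality. Section~\ref{sec:appl} treats the concrete models in the fore-aft and side-side planes.

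\textbf{Notation.}
Our spaces are real, and they are complexified without change of notation when we use spectra or Fourier transforms. Norms on finite-dimensional spaces are written $|\cdot|$, and $\re T=\frac12(T+T^*)$ for a bounded operator $T$. The graph norm of $A$ is $\|z\|_{D(A)}=\|z\|+\|Az\|$. Both $a\lesssim b$ and $a=O(b)$ mean $|a|\le Cb$ with $C$ independent of the quantities that vary, and $a\asymp b$ means $a\lesssim b\lesssim a$. The unitary Fourier transform on $\R$ is denoted by $\mathcal F$.

\section{Background results on the tower with a finite-dimensional attachment}\label{sec:back}

Let $H^2_l=\{w\in H^2(0,1):w(0)=w'(0)=0\}$ and $X_b=H^2_l\times L^2(0,1)$, with
\[
\|(w,v)\|^2=\int_0^1\bigl(EI|w''|^2+\rho|v|^2\bigr)\,dx .
\]
For $(w,v)\in D_b:=(H^4(0,1)\cap H^2_l)\times H^2_l$ we write
\[
V=v(1),\qquad \Theta=v'(1),\qquad S=(EIw'')'(1),\qquad M=(EIw'')(1).
\]
The state of the nacelle and of everything attached to it is a vector $\xi$ in a finite-dimensional Hilbert space $Y$. Two vectors $e_1,e_2\in Y$ represent the velocity and the angular velocity of the nacelle. We set $X=X_b\times Y$, regard $Y$ as a subspace of $X$, and define
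\begin{align*}
A_0(w,v,\xi)&=\bigl(v,\,-\rho^{-1}(EIw'')'',\,Se_1-Me_2\bigr),\\
D(A_0)&=\{(w,v,\xi)\in D_b\times Y:\ V=\ip{\xi}{e_1},\ \Theta=\ip{\xi}{e_2}\}.
\end{align*}
The model \eqref{eq:scole} with $F_1=F_2=0$ corresponds to $Y=\R^2$, $|\xi|^2=m\xi_1^2+J\xi_2^2$, $e_1=(1/m,0)$ and $e_2=(0,1/J)$. In general we put no restriction on $e_1$ and $e_2$.

\begin{lemma}\label{lem:A0}
The operator $A_0$ is skew-adjoint and has compact resolvent. There is $\Lambda_*>0$, depending only on $\rho$ and $EI$, such that for each $\Lambda\ge\Lambda_*$ the operator $A_0$ has an eigenvalue $i\lambda$ with $|\lambda-\Lambda|\le\Lambda/2$.
\end{lemma}

\begin{proof}
The domain is dense and $A_0$ is skew-symmetric by integration by parts. To solve $(I\mp A_0)(w,v,\xi)=(f_1,f_2,f_3)$ we put $w=f_1\pm v$. The weak form of the remaining equations is
\[
\int_0^1(EIv''\tilde v''+\rho v\tilde v)\,dx+\ip{\xi}{\tilde\xi}
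=\int_0^1(\rho f_2\tilde v\mp EIf_1''\tilde v'')\,dx+\ip{f_3}{\tilde\xi}
\]
on the space of pairs $(v,\xi)\in H_l^2\times Y$ with $V=\ip{\xi}{e_1}$ and $\Theta=\ip{\xi}{e_2}$. The Lax--Milgram lemma gives a solution, and $w\in H^4$ because $EI\in C^2$. Thus $A_0$ is skew-adjoint. Its domain is compactly embedded in $X$ by Rellich's theorem.

Choose $q_0>0$ and a non-zero $\chi\in C_c^\infty(0,1)$ such that $|1-q_0^4EI/\rho|\le1/4$ on the support of $\chi$. Let $v=\chi e^{i\sqrt\Lambda q_0x}$ and $z=(v/(i\Lambda),v,0)$. The only non-zero component of $(i\Lambda-A_0)z$ is $i\Lambda(1-q_0^4EI/\rho)v+O(\Lambda^{1/2})$. Hence $\|(i\Lambda-A_0)z\|\le\frac\Lambda2\|z\|$ for large $\Lambda$, and the spectral theorem gives the last claim.
\end{proof}

We consider systems for $z=(w,v,\xi)$ of the form
\begin{equation}\label{eq:abs}
\dot z(t)=Az(t)-\phi(\xi(t)),\qquad Az=A_0z+N\xi,\qquad D(A)=D(A_0).
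\end{equation}
Here $N\in\Lin(Y)$ satisfies $\re N\le0$. The map $\phi:Y\to Y$ is continuous, vanishes at $0$, and is \emph{monotone}, that is, $\ip{\phi(\xi)-\phi(\xi')}{\xi-\xi'}\ge0$ for all $\xi,\xi'\in Y$. The \emph{rank} of $\phi$ is the dimension of the span of $\phi(Y)$. For instance, $B\psi(B^*\xi)$ has rank at most $n$ if $B\in\Lin(\R^n,Y)$.

The operator $z\mapsto-Az+\phi(\xi)$ is the sum of a maximal monotone operator and a continuous monotone map on $X$, so it is maximal monotone \cite[Prop.~2.4, Cor.~2.7]{Bre}. By \cite[Thm.~3.1]{Bre}, for each $z(0)\in D(A)$ there is a unique Lipschitz function $z:[0,\infty)\to X$ with values in $D(A)$ which satisfies \eqref{eq:abs} almost everywhere, and
\begin{equation}\label{eq:lip}
\|\dot z(t)\|\le\|Az(0)-\phi(\xi(0))\|\quad\text{for a.e. }t\ge0.
\end{equation}
We call these functions \emph{strong solutions}. For $\phi=0$ they are the classical solutions. The distance between two solutions is non-increasing, so solutions are defined by continuity for all $z(0)\in X$. The energy $E(t)=\frac12\|z(t)\|^2$ is non-increasing, and we define the \emph{worst-case energy}
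\[
\mathcal E(t)=\sup\{E(t):\ \|z(0)\|_{D(A)}\le1\}.
\]

The next lemma describes the tower at high frequencies. Define
\[
q=\Bigl(\frac{\rho}{EI}\Bigr)^{1/4},\quad \ell=\int_0^1q\,dx,\quad \omega_0=\Bigl(\frac{\pi}{2\ell}\Bigr)^2,\quad
d(s)=\min_{j=1,2,\dots}\bigl||s|-\omega_0j^2\bigr|.
\]
Comparing $\mu=|s|^{1/2}$ with the nearest odd multiple of $\pi/(2\ell)$ gives
\begin{equation}\label{eq:d}
d(s)\lesssim\mu|\cos(\mu\ell)|\le\mu,\qquad |s|\ge1.
\end{equation}

\begin{lemma}\label{lem:beam}
Let $s\in\R$, $(w,v)\in D_b$ and $f=(f_1,f_2)\in X_b$ satisfy
\[
isw-v=f_1,\qquad isv+\rho^{-1}(EIw'')''=f_2.
\]
Put $\mu=|s|^{1/2}$, $H=\|(w,v)\|$ and $\beta=|V|+\mu^{-1}(|\Theta|+\|f\|)$. If $|s|$ is large enough, then
\begin{align}
|M|+\mu^{-1}|S|&\lesssim H+\beta,\label{eq:B1}\\
H&\lesssim\min\{|M|,\mu^{-1}|S|\}+\beta,\label{eq:B2}\\
d(s)H&\lesssim H+\mu\beta.\label{eq:B3}
\end{align}
The threshold for $|s|$ and the constants depend only on $\rho$ and $EI$.
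\end{lemma}

\begin{proof}
We use the classical Birkhoff asymptotics (compare \cite{Nai}), keeping track of $f$. By conjugation we may assume $s=\mu^2$. Let $\Delta=h\diag(1,q,EIq^2,EIq^3)$, where the function $h>0$ is chosen so that $\det\Delta=1$, and put
\[
U=\Delta^{-1}\bigl(v,\ \mu^{-1}v',\ iEIw'',\ i\mu^{-1}(EIw'')'\bigr)^T.
\]
Then $H\asymp\|U_1\|_{L^2}+\|U_3\|_{L^2}$, and the entries of $U(1)$ are fixed non-zero multiples of $V$, $\Theta/\mu$, $M$ and $S/\mu$. With $\tilde f=|f_1''|+|f_2|$, the equations become
\[
U'=\mu q\,(U_2,U_3,U_4,U_1)^T-\Delta^{-1}\Delta'U+O(\mu^{-1}\tilde f).
\]
Let $(\omega_1,\dots,\omega_4)=(1,-1,i,-i)$ and let $W$ be the matrix with columns $(1,\omega_j,\omega_j^2,\omega_j^3)^T$, so that $W^{-1}=W^*/4$. The matrix $R=-W^{-1}\Delta^{-1}\Delta'W$ is of class $C^1$, and its diagonal entries equal $-\frac14(\log\det\Delta)'=0$. Define $\Gamma_{jj}=0$ and $\Gamma_{jk}=R_{jk}/(q(\omega_j-\omega_k))$ for $j\ne k$. Then $Z=(I+\mu^{-1}\Gamma)W^{-1}U$ satisfies
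\[
Z_j'=\mu q\omega_jZ_j+O\bigl(\mu^{-1}(|Z|+\tilde f)\bigr),\qquad j=1,\dots,4.
\]
Put $\theta(x)=\int_0^xq$, $c_1=Z_1(1)$, $c_j=Z_j(0)$ for $j=2,3,4$, and $c=(c_1,\dots,c_4)$. We integrate the first equation from $x=1$ and the others from $x=0$, so that all integral kernels have modulus at most one. For large $\mu$ this gives $\sup|Z|\lesssim|c|+\mu^{-1}\|f\|$ and then, uniformly on $[0,1]$,
\begin{equation}\label{eq:U}
U_k=c_1e^{-\mu(\ell-\theta)}+(-1)^{k-1}c_2e^{-\mu\theta}+i^{k-1}c_3e^{i\mu\theta}+(-i)^{k-1}c_4e^{-i\mu\theta}+O(\delta),
\end{equation}
where $\delta=\mu^{-1}(|c|+\|f\|)$.

The conditions $U_1(0)=U_2(0)=0$ yield $c_4=-ic_3+O(\delta)$ and $c_2=(i-1)c_3+O(\delta)$. With $c_0=2e^{-i\pi/4}c_3$ and $\psi=\mu\ell+\pi/4$ we obtain
\begin{equation}\label{eq:U1}
U(1)=\bigl(c_1+c_0\cos\psi,\ c_1-c_0\sin\psi,\ c_1-c_0\cos\psi,\ c_1+c_0\sin\psi\bigr)^T+O(\delta).
\end{equation}
The first two entries of $U(1)$ are $O(\beta)$. Hence $|c|\lesssim|c_0|+\beta+\delta$, and for large $\mu$ it follows that
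\[
|c|\lesssim|c_0|+\beta,\qquad\delta\lesssim\mu^{-1}|c_0|+\beta,\qquad H\lesssim|c_0|+\beta.
\]
By \eqref{eq:U} we have $U_1-U_3=2c_0\cos(\mu\theta+\pi/4)+O(\delta)$. Taking $L^2$-norms gives $|c_0|\lesssim H+\beta$, and \eqref{eq:B1} follows from \eqref{eq:U1}. The difference of the first two entries in \eqref{eq:U1} shows that
\begin{equation}\label{eq:cos}
\sqrt2\,|c_0\cos(\mu\ell)|=|c_0(\cos\psi+\sin\psi)|\lesssim\beta+\mu^{-1}|c_0|.
\end{equation}
By \eqref{eq:d} we get $d(s)H\lesssim d(s)|c_0|+\mu\beta\lesssim|c_0|+\mu\beta$, which proves \eqref{eq:B3}. Finally, $U_1(1)-U_3(1)=2c_0\cos\psi+O(\delta)$ and $U_4(1)-U_2(1)=2c_0\sin\psi+O(\delta)$. Combining each of these with \eqref{eq:cos} gives $|c_0|\lesssim\min\{|U_3(1)|,|U_4(1)|\}+\beta$ for large $\mu$, which proves \eqref{eq:B2}.
\end{proof}

A sublinear damper controls its velocity only in $L^{1+p}$ with $p<1$, so Plancherel's theorem is not enough for our purposes. We use instead that, by \eqref{eq:B3}, the resonances of the tower lie close to $\omega_0$ times the squares. Let $K(k)$ be the best constant in the inequality
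\[
\Bigl\|\sum_{j=1}^ka_je^{2\pi ij^2t}\Bigr\|_{L^4(0,1)}\le K(k)\Bigl(\sum_{j=1}^k|a_j|^2\Bigr)^{1/2},\qquad a_j\in\C.
\]
Then $K\ge1$ is non-decreasing. The divisor bound gives the classical estimate $K(k)=O(k^\varepsilon)$ for every $\varepsilon>0$, see \cite{Bou}. Lewko \cite[Thm.~1.1]{Lew} proved that $K(k)\lesssim(\log k)^{1/2}$, and Demeter \cite[Thm.~1.1]{Dem} obtained the sharp bound
\begin{equation}\label{eq:dem}
K(k)\lesssim(\log k)^{1/4},\qquad k\ge2.
\end{equation}

\begin{lemma}\label{lem:restr}
Let $T>0$. If $h\in L^{4/3}(\R)$ vanishes outside an interval of length $T$, then
\[
\int_{|s|\le\omega_0k^2}\frac{|\mathcal Fh(s)|^2}{(1+d(s))^2}\,ds\lesssim K(k)^2\|h\|_{L^{4/3}}^2,\qquad k=1,2,\dots,
\]
with a constant depending only on $T$ and $\omega_0$.
\end{lemma}

\begin{proof}
By periodicity, the $L^4$-norm of $\sum_{j\le k}a_je^{\mp i\omega_0j^2t}$ on any interval of length $T$ is $O(K(k)|a|)$. Duality, applied to $e^{-i\sigma t}h(t)$, gives
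\[
\sum_{j\le k}|\mathcal Fh(\sigma\pm\omega_0j^2)|^2\lesssim K(k)^2\|h\|_{L^{4/3}}^2,\qquad\sigma\in\R.
\]
We multiply by $(1+|\sigma|)^{-2}$ and integrate over $\sigma$. This proves the claim, because $(1+d(s))^{-2}\le\sum_\pm\sum_{j\le k}(1+|s\mp\omega_0j^2|)^{-2}$ for $|s|\le\omega_0k^2$.
\end{proof}

\section{Polynomial stability of the tower model with Lanchester dampers}\label{sec:upper}

Let $n\ge0$ and split the mass of the nacelle as $m=m_0+m_1+\dots+m_n$, with all $m_j>0$. The mass $m_0$ is fixed to the tower, and for $j\ge1$ the mass $m_j$ slides with velocity $V_j$. The nacelle also carries a linear device with state $\zeta\in\R^\nu$, $\nu\ge0$, described by a real square matrix $Q$ of size $2+\nu$. With $v=w_t$, the model consists of \eqref{eq:s1}--\eqref{eq:s2} and
\begin{equation}\label{eq:model}
\begin{cases}
m_0\dot V=S+F_1-\sum_{j=1}^ng_j(V-V_j),\\
J\dot\Theta=-M+F_2,\\
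m_j\dot V_j=g_j(V-V_j),\qquad j=1,\dots,n,\\
(F_1,F_2,\dot\zeta)^T=Q\eta,\qquad \eta=(V,\Theta,\zeta)^T.
\end{cases}
\end{equation}
The damper laws $g_j:\R\to\R$ are continuous and non-decreasing with $g_j(0)=0$. The linear device is passive, that is, $\re Q\le0$.

This system has the form \eqref{eq:abs} with $\xi=(\eta,V_1,\dots,V_n)$ and
\[
|\xi|^2=m_0V^2+J\Theta^2+|\zeta|^2+\sum_{j=1}^nm_jV_j^2,\qquad
\phi(\xi)=\sum_{j=1}^ng_j(\ip{\xi}{b_j})b_j,
\]
where $b_j\in Y$ is defined by $\ip{\xi}{b_j}=V-V_j$. In particular $\phi$ has rank at most $n$. We write
\[
y_0=(-\re Q)^{1/2}\eta,\qquad y_j=V-V_j,\quad j=1,\dots,n.
\]
Strong solutions then satisfy
\begin{equation}\label{eq:energy}
-\dot E=|y_0|^2+\sum_{j=1}^ng_j(y_j)y_j\quad\text{a.e.}
\end{equation}
We denote by $\Al$ the generator of the linear model in which all masses are locked together, that is, of \eqref{eq:model} with $n=0$ and nacelle mass $m$. We say that the linear device \emph{damps the translation directly} if $Q_{11}<0$.

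\begin{theorem}\label{thm:main}
Assume that $\re Q\le0$, that $Q_{11}+Q_{22}<0$, and that $\Al$ has no eigenvalues on $i\R$. Let $\kappa=1$ if $Q_{11}<0$ and $\kappa=1/2$ otherwise, and define
\begin{equation}\label{eq:exponents}
\gamma=4n+2\kappa,\qquad\sigma_j=2j-1+\kappa,\qquad p_j=\frac{\gamma+1-\sigma_j}{\gamma+1+\sigma_j},\qquad j=1,\dots,n.
\end{equation}
Suppose that $|g_j(y)|\asymp|y|^{p_j}$ for $|y|\le1$. Then the energy of every solution of \eqref{eq:model} tends to zero. Moreover, for each $R>0$ there is $C>0$ such that all strong solutions with $\|z(0)\|_{D(A)}\le R$ satisfy
\begin{equation}\label{eq:rate}
E(t)\le Ct^{-\gamma}(\log t)^{(\gamma+1)/2},\qquad t\ge2.
\end{equation}
If $n=0$, the logarithmic factor can be omitted.
\end{theorem}

\begin{rmk}\label{rmk:log}
For $n\ge1$ we have $\sigma_n+1=\gamma/2$, and so
\begin{equation}\label{eq:pn}
1>p_1>\dots>p_n=\frac{\gamma+4}{3\gamma}>\frac13.
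\end{equation}
The last inequality is what allows us to use Lemma~\ref{lem:restr}. The recent bound \eqref{eq:dem} affects only the logarithm. With the classical bound for $K$, the proof gives $E(t)=O(t^{-\gamma+\varepsilon})$ for every $\varepsilon>0$. The proof also works with the conjugate exponents $1+1/p_n<4$ and $1+p_n$ in place of $4$ and $4/3$. The logarithm would therefore disappear if the squares form a $\Lambda(p)$-set for all $p<4$, which is a question of Rudin \cite{Rud}. We do not know whether it can be removed unconditionally.
\end{rmk}

The main step is a linear estimate at a single frequency, in which the damper forces are treated as free inputs. In the $k$th version of this estimate, the dampers with $j>k$ enter only through their velocities and those with $j<k$ only through their forces.

\begin{lemma}\label{lem:hautus}
Let $Q$ and $\Al$ be as in Theorem~\ref{thm:main}. There is $s_0\ge1$ with the following property. Suppose that $s\in\R$, $z\in D(A)$, $u\in\C^n$ and $f\in X$ satisfy
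\[
(is-A)z+\sum_{j=1}^nu_jb_j=f.
\]
Put $\mu=\max\{1,|s|\}^{1/2}$ and
\begin{align*}
r_0&=\mu^{1/\kappa}|y_0|+\mu\sum_{j=1}^n|y_j|+\|f\|,\\
r_k&=\mu\sum_{j=k}^n|y_j|+\mu^{-1}\sum_{j=1}^k|u_j|+\|f\|,\qquad k=1,\dots,n.
\end{align*}
Then $(1+d(s))\|z\|\lesssim r_k$. This holds for all $s$ if $k=0$, and for $|s|\ge s_0$ if $k\ge1$.
\end{lemma}

\begin{proof}
Fix $k$, write $r=r_k$ and $H=\|(w,v)\|$, and suppose first that $|s|$ is large. The equations for the sliding masses are $ism_jV_j=u_j+O(\|f\|)$. Together with $V_j=V-y_j$ they give
\begin{equation}\label{eq:Vj}
\mu|V_j|\lesssim r\quad(1\le j\le k),\qquad\mu|V_j|\le\mu|V|+r\quad(j>k).
\end{equation}
For $j>k$ we substitute $u_j=ism_j(V-y_j)+O(\|f\|)$ into the equation for $V$. The equations for $\eta$ then read
\begin{gather}
is\Bigl(m_0+\sum_{j>k}m_j\Bigr)V=S+O(\mu r+|\eta|),\label{eq:V}\\
isJ\Theta=-M+O(r+|\eta|),\qquad is\zeta=O(r+|\eta|).\label{eq:Th}
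\end{gather}
The quantity $\beta$ of Lemma~\ref{lem:beam} is $O(r+|\eta|)$. Hence \eqref{eq:B1}, \eqref{eq:V} and \eqref{eq:Th} bound $\mu|V|+\mu^2(|\Theta|+|\zeta|)$ by a multiple of $H+r+|\eta|$. For large $\mu$ we can absorb $|\eta|$ and obtain
\begin{equation}\label{eq:apriori}
\mu|V|+\mu^2(|\Theta|+|\zeta|)\lesssim H+r,\qquad|\eta|\lesssim\mu^{-1}(H+r).
\end{equation}

We claim that
\begin{equation}\label{eq:claim}
\min\{|M|,\mu^{-1}|S|\}\lesssim r+\mu^{-1}H.
\end{equation}
If $k\ge1$, then $\mu|V|\le\mu|y_k|+\mu|V_k|\lesssim r$ by \eqref{eq:Vj}, and \eqref{eq:claim} follows from \eqref{eq:V} and \eqref{eq:apriori}. For $k=0$ we note that the first two columns of $(-\re Q)^{1/2}$ have squared norms $-Q_{11}$ and $-Q_{22}$. If $\kappa=1$, the first column is non-zero, so $|V|\lesssim|y_0|+|\Theta|+|\zeta|$. Then \eqref{eq:apriori} gives $\mu|V|\lesssim r+\mu^{-1}H$, and \eqref{eq:V} again implies \eqref{eq:claim}. If $\kappa=1/2$, the first column vanishes and the second does not, so $|\Theta|\lesssim|y_0|+|\zeta|$. Now \eqref{eq:Th} gives
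\[
|M|\lesssim\mu^2|y_0|+\mu^2|\zeta|+r+|\eta|\lesssim r+|\eta|,
\]
and \eqref{eq:claim} follows from \eqref{eq:apriori}.

By \eqref{eq:B2} and \eqref{eq:claim} we have $H\lesssim r+\mu^{-1}H$. Thus $H\lesssim r$ for $|s|\ge s_0$ if $s_0$ is large. Then \eqref{eq:Vj} and \eqref{eq:apriori} give $\mu|\xi|+\mu\beta\lesssim r$, and \eqref{eq:B3} gives $d(s)H\lesssim r$. Since $d(s)\lesssim\mu$, this proves the lemma for $|s|\ge s_0$.

Finally, let $k=0$ and $|s|\le s_0$. The substitution used for \eqref{eq:V} shows that $(is-\Al)(w,v,\eta)=O(r)$. The operator $\Al$ has compact resolvent and no imaginary eigenvalues, so its resolvent is bounded on $i[-s_0,s_0]$. Hence $H+|\eta|\lesssim r$ and $|V_j|\le|V|+|y_j|\lesssim r$. As $d$ is bounded on $[-s_0,s_0]$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $z$ be a strong solution with $\|z(0)\|_{D(A)}\le R$, and put $u_j=g_j(y_j)$. By \eqref{eq:lip}, both $\|z\|$ and $\|\dot z\|$ are bounded in terms of $R$. In particular $|u_j|\asymp|y_j|^{p_j}$ along the solution. For $\tau\ge\tau_0:=s_0^{1/\kappa}$ define
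\[
L(\tau)=K\bigl(\lceil\omega_0^{-1/2}\tau^{\gamma/4}\rceil\bigr)^2\quad\text{if }n\ge1,\qquad L(\tau)=1\quad\text{if }n=0.
\]
We first find $T>0$ and $C_1=C_1(R)$ such that, for all $t_0\ge0$ and $\tau\ge\tau_0$,
\begin{equation}\label{eq:key}
E(t_0)-E(t_0+T)\le\tau^{-\gamma-1}\quad\Longrightarrow\quad E(t_0)\le C_1L(\tau)\tau^{-\gamma}.
\end{equation}

Let $T\ge1$ be arbitrary for the moment, and assume the inequality on the left. On the interval $(t_0,t_0+T)$, the identity \eqref{eq:energy} shows that the integrals of $|y_0|^2$, $|y_j|^{1+p_j}$ and $|u_j|^{1+1/p_j}$ are $O(\tau^{-\gamma-1})$. By \eqref{eq:exponents},
\[
\frac{2}{1+p_j}=\frac{\gamma+1+\sigma_j}{\gamma+1},\qquad\frac{2}{1+1/p_j}=\frac{\gamma+1-\sigma_j}{\gamma+1}.
\]
Both $1+p_j$ and $1+1/p_j$ exceed $4/3$ by \eqref{eq:pn}. H\"older's inequality on this interval therefore gives
\begin{equation}\label{eq:norms}
\|y_0\|_{L^2}^2\le\tau^{-\gamma-1},\quad
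\|y_j\|_{L^{4/3}}^2\lesssim\tau^{-\gamma-1-\sigma_j},\quad
\|u_j\|_{L^{4/3}}^2\lesssim\tau^{-\gamma-1+\sigma_j},
\end{equation}
with constants depending on $T$ and $R$.

We pass to the frequency domain by the cut-off argument of Burq and Zworski \cite{BurZwo}. Fix a real $\chi\in C_c^\infty(0,1)$ with $\|\chi\|_{L^2}=1$, put $\chi_T(t)=\chi((t-t_0)/T)$, and write $\hat h=\mathcal F(\chi_Th)$. Since $A$ is closed and $Az$ is bounded, $\hat z(s)\in D(A)$ and
\[
(is-A)\hat z(s)+\sum_{j=1}^n\hat u_j(s)b_j=f(s),\qquad f=\mathcal F(\chi_T'z).
\]
We apply Lemma~\ref{lem:hautus} with $k=0$ for $|s|\le\tau^\kappa$, and with $k\ge1$ for $\tau^{\sigma_k-1}<|s|\le\tau^{\sigma_k+1}$. These $n+1$ bands cover $|s|\le\tau^{\gamma/2}$. On the $k$th band we have $\mu^2\le\tau^{1+\sigma_j}$ for $j\ge\max\{k,1\}$ and $\mu^{-2}\le\tau^{1-\sigma_j}$ for $1\le j\le k$. On the band $k=0$ we also have $\mu^{2/\kappa}\le\tau$. Consequently, for all $|s|\le\tau^{\gamma/2}$,
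\begin{equation}\label{eq:point}
\|\hat z\|^2\lesssim\|f\|^2+\tau|\hat y_0|^2+\sum_{j=1}^n\frac{\tau^{1+\sigma_j}|\hat y_j|^2+\tau^{1-\sigma_j}|\hat u_j|^2}{(1+d(s))^2},
\end{equation}
with a constant independent of $T$ and $R$.

We integrate \eqref{eq:point} over $|s|\le\tau^{\gamma/2}$. By Plancherel's theorem the integral of $\|f\|^2$ is at most $2\|\chi'\|_{L^2}^2T^{-1}E(t_0)$. By Plancherel's theorem, Lemma~\ref{lem:restr} and \eqref{eq:norms}, the other terms contribute $O(L(\tau)\tau^{-\gamma})$. The remaining frequencies satisfy
\[
\int_{|s|>\tau^{\gamma/2}}\|\hat z\|^2\,ds\le\tau^{-\gamma}\int_\R\|(\chi_Tz)'\|^2\,dt=O(\tau^{-\gamma}).
\]
Since $\int_\R\|\hat z\|^2\,ds\ge2TE(t_0+T)$, we arrive at
\[
E(t_0+T)\le C_0T^{-2}E(t_0)+C(T,R)L(\tau)\tau^{-\gamma},
\]
where $C_0$ does not depend on $T$ or $R$. Fix $T$ with $T^2\ge2C_0$. As $E(t_0+T)\ge E(t_0)-\tau^{-\gamma-1}$, this proves \eqref{eq:key}.

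Now let $\tau_i=2^i\tau_0$ and $E_i=C_1L(\tau_i)\tau_i^{-\gamma}$. By \eqref{eq:key}, on each interval of length $T$ that starts with energy above $E_i$, the energy drops by more than $\tau_i^{-\gamma-1}$. The level $E_0$ is thus reached in a time bounded in terms of $R$. Once the energy is at most $E_{i-1}$, it reaches the level $E_i$ after a further time of at most
\[
T(1+E_{i-1}\tau_i^{\gamma+1})\lesssim\tau_iL(\tau_i).
\]
Summing these times, we find $C_2\ge1$ such that $E(C_2\tau_iL(\tau_i))\le E_i$ for all $i$. For large $t$ choose the largest $i$ with $\tau_i\le t/(C_2L(t))$, which is possible because $L(t)=o(t)$. Then $L(\tau_i)\le L(t)$, and so
\[
E(t)\le E_i\lesssim L(t)^{\gamma+1}t^{-\gamma}.
\]
This proves the claim for $n=0$, and together with \eqref{eq:dem} it proves \eqref{eq:rate}. The assertion about arbitrary solutions follows because $D(A)$ is dense and the distance between solutions is non-increasing.
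\end{proof}

\section{Optimality of the decay exponent}\label{sec:lower}

We return to the general system \eqref{eq:abs}, with arbitrary $Y$, $e_1$ and $e_2$. The following theorem is the main result of this section.

\begin{theorem}\label{thm:lower}
Let $\re N\le0$ and $n\ge0$. There is $c>0$ such that, for every continuous odd monotone map $\phi:Y\to Y$ of rank at most $n$, the system \eqref{eq:abs} satisfies
\[
\mathcal E(t)\ge ct^{-(4n+2)},\qquad t\ge1.
\]
\end{theorem}

In the linear case passivity is not needed. The next theorem covers \eqref{eq:model} with $n=0$ and an arbitrary matrix $Q$, that is, every finite-dimensional linear time-invariant controller with inputs $V$ and $\Theta$ which keeps the solutions bounded.

\begin{theorem}\label{thm:linear}
Let $\phi=0$, and let $N\in\Lin(Y)$ be any operator for which $A$ generates a bounded semigroup. Then $\mathcal E(t)\gtrsim t^{-2}$ for large $t$.
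\end{theorem}

For pure power laws, the exponent in Theorem~\ref{thm:main} is also exact for typical individual solutions, for both values of $\kappa$.

\begin{theorem}\label{thm:generic}
In Theorem~\ref{thm:main}, let $n\ge1$ and $g_j(y)=c_j|y|^{p_j}\sgn y$ with $c_j>0$. If $h>0$ and $h(t)=o(t^{-\gamma})$, then $\limsup_{t\to\infty}E(t)/h(t)=\infty$ for all $z(0)$ in a dense $G_\delta$ subset of $D(A)$.
\end{theorem}

We prove these results by comparing solutions with approximate periodic motions, and we need two lemmas. The first says that a damping of rank $n$ cannot be effective at $n+1$ widely separated frequencies. At one of them it acts almost like a lossless constraint, which leaves a subspace of $Y$ free and locks its orthogonal complement.

\begin{lemma}\label{lem:rank}
Let $\phi:Y\to Y$ be continuous, odd and monotone, of rank at most $n$. Let $\alpha>0$ and $\tau\ge1$. Then there are $\Lambda\in\{\tau,\tau^3,\dots,\tau^{2n+1}\}$, an operator $\Pi\in\Lin(Y)$ and an orthogonal projection $\Pi_0$ on $Y$ such that $\|\Pi-\Pi_0\|\le C/\tau$ and
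\begin{equation}\label{eq:fitz}
\bigl\langle\phi(\xi)-\Lambda^{1/2}(I-\Pi)x,\ \xi-\Lambda^{-1/2}\Pi x\bigr\rangle\ge-\frac{C\alpha^2}{\tau}
\end{equation}
for all $\xi,x\in Y$ with $|x|\le\alpha(\dim Y)^{-1/2}$. The constant $C$ depends only on $n$ and $\dim Y$.
\end{lemma}

\begin{proof}
We have $\ip{\xi}{\phi(\xi)}\ge0$. Since $\phi$ is odd, monotonicity at the pairs $(\xi,\pm\xi')$ gives
\begin{equation}\label{eq:odd}
|\ip{\xi}{\phi(\xi')}+\ip{\xi'}{\phi(\xi)}|\le\ip{\xi}{\phi(\xi)}+\ip{\xi'}{\phi(\xi')}.
\end{equation}
For $l=0,\dots,n$ let $\Lambda_l=\tau^{2l+1}$. By Minty's theorem \cite[Ch.~II]{Bre}, the map $\xi\mapsto\Lambda_l^{1/2}\xi+\Lambda_l^{-1/2}\phi(\xi)$ is an odd homeomorphism of $Y$. Let $\mathcal B_l(r)$ be the preimage of the closed ball of radius $r$ about $0$. Since $\ip{\xi}{\phi(\xi)}\ge0$,
\begin{equation}\label{eq:sizes}
|\xi|\le r\Lambda_l^{-1/2},\qquad|\phi(\xi)|\le r\Lambda_l^{1/2},\qquad\xi\in\mathcal B_l(r).
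\end{equation}
The function $P_l(r)=\max\{|\ip{\xi}{\phi(\xi')}|:\xi,\xi'\in\mathcal B_l(r)\}$ is continuous and vanishes at $r=0$. Put $C_n=3^n(n+1)!$ and $P=C_n\alpha^2/\tau$. We claim that $P_l(\alpha)\le P$ for some $l$.

Suppose not. For each $l$ there is then $r_l\le\alpha$ with $P_l(r_l)=P$, and there are $\xi_l,\xi_l'\in\mathcal B_l(r_l)$ with $\ip{\xi_l}{\phi(\xi_l')}=P$. Consider the matrix
\[
\Gamma_{lk}=P^{-1}\ip{\xi_l}{\phi(\xi_k')},\qquad 0\le l,k\le n.
\]
Its diagonal entries equal $1$. For $l>k$, \eqref{eq:sizes} gives $|\Gamma_{lk}|\le P^{-1}\alpha^2/\tau=1/C_n$. For $l<k$, \eqref{eq:odd} and \eqref{eq:sizes} give
\[
P|\Gamma_{lk}|\le2P+|\ip{\xi_k'}{\phi(\xi_l)}|\le3P.
\]
In the expansion of $\det\Gamma$, each term other than the diagonal one contains an entry below the diagonal. Hence $|\det\Gamma-1|\le((n+1)!-1)3^n/C_n<1$. But the $n+1$ vectors $\phi(\xi_k')$ are linearly dependent, so $\det\Gamma=0$. This contradiction proves the claim.

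Fix $l$ as in the claim and put $\Lambda=\Lambda_l$. Let $(h_i)$ be an orthonormal basis of $Y$, and define $\xi^i\in\mathcal B_l(\alpha)$ and $\Pi$ by
\[
\Lambda^{1/2}\xi^i+\Lambda^{-1/2}\phi(\xi^i)=\alpha h_i,\qquad\Pi h_i=\alpha^{-1}\Lambda^{1/2}\xi^i.
\]
Then $\|\Pi\|\lesssim1$, and the entries $\alpha^{-2}\ip{\xi^i}{\phi(\xi^k)}$ of $\Pi^*(I-\Pi)$ are $O(1/\tau)$. The symmetric operator $\Sigma=\Pi^*\Pi$ therefore satisfies $\Pi^*=\Sigma+O(1/\tau)$. It follows that $\Pi=\Sigma+O(1/\tau)$ and $\Sigma-\Sigma^2=O(1/\tau)$. Replacing each eigenvalue of $\Sigma$ by the nearer of $0$ and $1$ gives the projection $\Pi_0$.

The last step is the convexity argument behind Fitzpatrick's function \cite{Fit}. Write $x=\alpha\sum_ia_ih_i$, so that $\sum_i|a_i|\le1$. Then $\Lambda^{-1/2}\Pi x=\sum_ia_i\xi^i$ and $\Lambda^{1/2}(I-\Pi)x=\sum_ia_i\phi(\xi^i)$. The left side of \eqref{eq:fitz} equals
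\[
\ip{\xi}{\phi(\xi)}-\sum_ia_i\bigl(\ip{\xi^i}{\phi(\xi)}+\ip{\xi}{\phi(\xi^i)}\bigr)+\sum_{i,k}a_ia_k\ip{\xi^i}{\phi(\xi^k)}.
\]
By \eqref{eq:odd} and $P_l(\alpha)\le P$, this is at least $-2P$.
\end{proof}

The second lemma constructs approximate periodic motions which obey the linear relation defined by $\Pi$ exactly.

\begin{lemma}\label{lem:quasi}
Let $N\in\Lin(Y)$ be arbitrary. There are $\varepsilon_0>0$ and $C\ge1$ with the following property. Let $\Lambda>0$, let $\Pi\in\Lin(Y)$, and let $\Pi_0$ be an orthogonal projection on $Y$ such that $\varepsilon:=\|\Pi-\Pi_0\|+\Lambda^{-1}\le\varepsilon_0$. Then there are smooth functions $z_*=(w_*,v_*,\xi_*):\R\to D(A)$ and $x_*:\R\to Y$ such that, at all times,
\begin{gather*}
\xi_*=\Lambda^{-1/2}\Pi x_*,\qquad\|\dot z_*-Az_*+\Lambda^{1/2}(I-\Pi)x_*\|\le C\varepsilon,\\
|x_*|\le C,\qquad\tfrac12\le\|z_*\|\le1,\qquad\|z_*\|_{D(A)}\le C\Lambda.
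\end{gather*}
\end{lemma}

\begin{proof}
We take $\varepsilon_0$ small, so that $\Lambda$ is large. No constant below depends on $\Lambda$, $\Pi$ or $\Pi_0$. Apply Lemma~\ref{lem:A0} with $(\Pi_0Y,\Pi_0e_1,\Pi_0e_2)$ in place of $(Y,e_1,e_2)$. We obtain $\lambda$ with $|\lambda-\Lambda|\le\Lambda/2$ and a unit eigenvector $z^0=(w^0,v^0,\xi^0)$. This vector belongs to $D(A_0)$ and satisfies
\[
i\lambda\xi^0=\Pi_0(Se_1-Me_2),\qquad(i\lambda-A_0)z^0=-u^0,\qquad u^0=(I-\Pi_0)(Se_1-Me_2).
\]
By \eqref{eq:B1} we have $|S|+|M|\lesssim\Lambda^{1/2}$. Hence $x^0=\Lambda^{1/2}\xi^0+\Lambda^{-1/2}u^0$ satisfies
\[
|x^0|\lesssim1,\qquad\xi^0=\Lambda^{-1/2}\Pi_0x^0,\qquad u^0=\Lambda^{1/2}(I-\Pi_0)x^0.
\]
The conjugate of $z^0$ is an eigenvector for $-i\lambda$ and so is orthogonal to $z^0$. The real part of $e^{i\lambda t}z^0$ therefore has norm $1/\sqrt2$ for all $t$.

Next we correct $z^0$. For $k\in Y$ put $\mathcal Gk=\Lambda^{1/2}(1+i\lambda-A_0)^{-1}k$, and denote the $Y$-component of $\mathcal Gk$ by $\Lambda^{-1/2}\tf k$. Since $A_0$ is skew-adjoint, $\|\mathcal Gk\|^2=\re\ip{k}{\tf k}$. We apply \eqref{eq:B1} to the $X_b$-component of $\mathcal Gk$, with $s=\lambda$ and with $f$ equal to minus this component. Its boundary values $S$ and $M$ are then $O(\Lambda^{1/2}\|\mathcal Gk\|)$. The $Y$-component of the equation for $\mathcal Gk$ now gives
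\[
k=\frac{1+i\lambda}{\Lambda}\,\tf k+O\bigl(|\ip{k}{\tf k}|^{1/2}\bigr).
\]
It follows that $|\tf k|\lesssim|k|+(|k||\tf k|)^{1/2}$, so $\|\tf\|\lesssim1$ and $\|\mathcal G\|\lesssim1$. Taking the inner product with $k$ and using Young's inequality, we also get $|k|^2\lesssim|\ip{k}{\tf k}|$.

Let $G_0=\Pi_0+\tf(I-\Pi_0)$. For $x\in Y$ and $k=(I-\Pi_0)x$ we have $\ip{k}{G_0x}=\ip{k}{\tf k}$. Thus $|k|\lesssim|G_0x|$, and then $|\Pi_0x|=|G_0x-\tf k|\lesssim|G_0x|$. So $G_0$ is invertible and $\|G_0^{-1}\|\lesssim1$. Put
\[
\Pi'=I-\Pi-\Lambda^{-1}N\Pi=I-\Pi_0+O(\varepsilon),\qquad G=\Pi+\tf\Pi'=G_0+O(\varepsilon).
\]
For small $\varepsilon_0$ we may define
\[
x=G^{-1}G_0x^0=x^0+O(\varepsilon),\qquad k=\Pi'x-(I-\Pi_0)x^0=O(\varepsilon),\qquad z=z^0-\mathcal Gk.
\]
The $Y$-component of $z$ is $\Lambda^{-1/2}(G_0x^0-\tf\Pi'x)=\Lambda^{-1/2}\Pi x$. Moreover $(i\lambda-A_0)z=-\Lambda^{1/2}\Pi'x+\mathcal Gk$, and hence
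\[
(i\lambda-A)z+\Lambda^{1/2}(I-\Pi)x=\mathcal Gk=O(\varepsilon).
\]
In particular $\|z\|_{D(A)}\lesssim\Lambda$. As $z=z^0+O(\varepsilon)$, the real parts $z_*$ and $x_*$ of $e^{i\lambda t}z$ and $e^{i\lambda t}x$ have all the stated properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
No constant in this proof depends on $\phi$. Let $\tau$ be large and put $\alpha=\tau^{-(2n+1)}$. Take $\Lambda$, $\Pi$ and $\Pi_0$ from Lemma~\ref{lem:rank}. Since $\Lambda\ge\tau$, Lemma~\ref{lem:quasi} applies with $\varepsilon\lesssim1/\tau$. We multiply its functions $z_*$ and $x_*$ by $\delta\alpha$, where $\delta=C^{-1}(\dim Y)^{-1/2}$ and $C$ is the constant of Lemma~\ref{lem:quasi}. After this scaling $x_*(t)$ is admissible in \eqref{eq:fitz}, and
\[
\delta\alpha/2\le\|z_*(t)\|\le\delta\alpha,\qquad\|z_*(0)\|_{D(A)}\le\alpha\Lambda\le1.
\]
Let $z$ be the strong solution with $z(0)=z_*(0)$. Then $\|z-z_*\|\le2\delta\alpha$. The dissipativity of $A$ and \eqref{eq:fitz} give, almost everywhere,
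\[
\frac12\frac{d}{dt}\|z-z_*\|^2\le-\bigl\langle\phi(\xi)-\Lambda^{1/2}(I-\Pi)x_*,\ \xi-\xi_*\bigr\rangle+C\varepsilon\delta\alpha\|z-z_*\|\le\frac{C'\alpha^2}{\tau}.
\]
Hence there is $c_0>0$ such that $\|z(t)-z_*(t)\|\le\delta\alpha/4$ at $t=c_0\tau$. It follows that
\[
\mathcal E(c_0\tau)\ge\tfrac1{32}\delta^2\tau^{-(4n+2)}
\]
for all large $\tau$. Since $\mathcal E$ is non-increasing, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Lemma~\ref{lem:quasi} with $\Pi=\Pi_0=I$ gives $\dot z_*-Az_*=O(1/\Lambda)$. The semigroup is bounded, so variation of constants yields $\|e^{tA}z_*(0)-z_*(t)\|\lesssim t/\Lambda$. If $\Lambda$ is a large fixed multiple of $t$, then $\|e^{tA}z_*(0)\|\ge1/4$, while $\|z_*(0)\|_{D(A)}\lesssim t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
By Baire's theorem it is enough to show that each of the closed sets
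\[
\mathcal Z_k=\{z(0)\in D(A):\ E(t)\le kh(t)\text{ for all }t\ge k\},\qquad k=1,2,\dots,
\]
has empty interior in $D(A)$. Fix a strong solution $z$ and $\delta\in(0,1)$. For large $\tau$ put $\Lambda=\tau^{\gamma/2}$, take $z_*$ from Lemma~\ref{lem:quasi} with $\Pi=\Pi_0=I$, and multiply it by $\delta/\Lambda$. Then
\[
\|z_*(0)\|_{D(A)}\le C\delta,\qquad\dot z_*-Az_*=O(\Lambda^{-2}),\qquad y_j^*:=\ip{\xi_*}{b_j}=O(\Lambda^{-3/2}).
\]
Let $\tilde z$ be the solution with $\tilde z(0)=z(0)+z_*(0)$, so that $\|\tilde z-z-z_*\|\le2/\Lambda$. The quantity
\[
-\bigl(g_j(\tilde y_j)-g_j(y_j)\bigr)(\tilde y_j-y_j-y_j^*)
\]
is positive only if $\tilde y_j-y_j$ lies between $0$ and $y_j^*$. By the H\"older continuity of $g_j$ it is at most $2c_j|y_j^*|^{1+p_j}$. Using \eqref{eq:pn} we obtain
\[
\frac{d}{dt}\|\tilde z-z-z_*\|^2\le C'\bigl(\Lambda^{-3(1+p_n)/2}+\Lambda^{-3}\bigr)\le2C'\tau^{-\gamma-1}.
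\]
So there is $c_\delta>0$ such that $\|\tilde z(t)-z(t)\|\ge\frac\delta4\tau^{-\gamma/2}$ at $t=c_\delta\tau$. As $h(t)=o(t^{-\gamma})$, the points $z(0)$ and $\tilde z(0)$ cannot both lie in $\mathcal Z_k$ when $\tau$ is large. Their distance in $D(A)$ is at most $C\delta$, and $\delta$ was arbitrary.
\end{proof}

\begin{rmk}
The oddness of $\phi$ is used in \eqref{eq:odd}. We do not know whether Theorem~\ref{thm:lower} remains true for asymmetric dampers.
\end{rmk}

\section{Polynomial stability in the fore-aft and side-side planes}\label{sec:appl}

We now verify the hypotheses of Theorem~\ref{thm:main} for the linear devices studied in \cite{FkiPau}. In each corollary the laws $g_j$ are chosen as in that theorem, for the stated value of $\gamma$. An eigenvector of $\Al$ for an eigenvalue $is\in i\R$ satisfies $v=isw$ and $y_0=0$. In each case this will force $F_1=F_2=0$ and $\zeta=0$, so that $w$ is an undamped mode:
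\begin{equation}\label{eq:mode}
(EIw'')''=s^2\rho w,\quad w(0)=w'(0)=0,\quad S=-ms^2w(1),\quad M=Js^2w'(1).
\end{equation}
The following fact is known \cite{GuoIva}. We include the positivity argument, which goes back to \cite{LeiNeh}, because our coefficients are only of class $C^2$.

\begin{lemma}\label{lem:mode}
If $s\in\R$ and $w$ solves \eqref{eq:mode} with $sw'(1)=0$, then $w=0$.
\end{lemma}

\begin{proof}
If $s=0$, then $S=M=0$, so $EIw''=0$ and $w=0$. Let $s\ne0$, so that $w'(1)=M=0$. If $w(1)=0$, all Cauchy data at $x=1$ vanish and $w=0$. Otherwise we normalize $w(1)=1$. As a function of $1-x$, the vector $(w,-w',EIw'',-(EIw'')')$ solves a linear system with non-negative coefficients and initial value $(1,0,0,ms^2)$. Hence $w(0)\ge1$, a contradiction.
\end{proof}

We call the tower \emph{non-resonant} if \eqref{eq:mode} has no non-zero solution with $s\in\R$ and $w(1)=0$. This property does not depend on $m$. For uniform towers it excludes an explicit sequence of values of $J/\rho$, see \cite[Sec.~4]{Zho}. It is necessary for stability when the devices see and act on only the translation of the nacelle, since a mode with $w(1)=0$ does not move them.

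\subsection{Force and torque control}
Let $F_1=-aV$ and $F_2=-b\Theta$ with $a,b\ge0$. Thus $\nu=0$ and $Q=\diag(-a,-b)$.

\begin{corollary}\label{cor:ft}
The conclusions of Theorem~\ref{thm:main} hold with $\gamma=4n+2$ if $a,b>0$, and also if $a>0$, $b=0$ and the tower is non-resonant. They hold with $\gamma=4n+1$ if $a=0$ and $b>0$.
\end{corollary}

\begin{proof}
For an eigenvector with eigenvalue $is$, the condition $y_0=0$ means $asw(1)=bsw'(1)=0$. Hence $w$ solves \eqref{eq:mode}, and Lemma~\ref{lem:mode} or non-resonance gives $w=0$.
\end{proof}

Together with Theorem~\ref{thm:lower}, the case $a,b>0$ shows that for every tower the optimal worst-case decay exponent among the systems \eqref{eq:abs} with odd $\phi$ of rank at most $n$ is exactly $4n+2$.

\subsection{Tuned mass damper}
Let a mass $m_T>0$ at position $w_T(t)$ be attached to the nacelle by a spring of stiffness $k_T>0$ and a linear damper with coefficient $d_T>0$. Then $F_2=0$ and
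\[
F_1=k_T(w_T-w(1,\cdot))+d_T(\dot w_T-V),\qquad m_T\ddot w_T=-F_1.
\]
The resulting device needs no sensor, actuator or connection to the ground.

\begin{corollary}\label{cor:tmd}
For a non-resonant tower with a TMD, the conclusions of Theorem~\ref{thm:main} hold with $\gamma=4n+2$.
\end{corollary}

\begin{proof}
With $\zeta=(k_T^{1/2}(w_T-w(1,\cdot)),m_T^{1/2}\dot w_T)$ we have $\eta\cdot Q\eta=-d_T(m_T^{-1/2}\zeta_2-V)^2$. Thus $\re Q\le0$ and $Q_{11}=-d_T$. For an eigenvector with eigenvalue $is$, the condition $y_0=0$ gives $\zeta_2=m_T^{1/2}V$. Hence
\[
is\zeta_1=0,\qquad ism_TV=-F_1=-k_T^{1/2}\zeta_1.
\]
These equations and $V=isw(1)$ imply $\zeta_1=0$ and $V=0$, whether or not $s=0$. So $\zeta=0$ and $w$ solves \eqref{eq:mode} with $sw(1)=0$. By non-resonance, or by Lemma~\ref{lem:mode} if $s=0$, we get $w=0$.
\end{proof}

\subsection{Hydrostatic transmission}
In the side-side plane the nacelle is coupled to a pump and a motor, with angular velocities $\Omega_p$ and $\Omega_m$ and pressure difference $P$. Without external torques, the model of \cite[Sec.~4]{FkiPau} is given by $F_1=0$ and
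\begin{align*}
F_2&=(D_p+D_m)P+B_p\Omega_p-B_m\Omega_m,\\
J_T(\dot\Omega_p+\dot\Theta)&=-B_p\Omega_p-D_pP,\\
J_G(\dot\Omega_m-\dot\Theta)&=D_mP-B_m\Omega_m,\\
C_h\dot P&=D_p\Omega_p-D_m\Omega_m-k_{\mathrm{leak}}P.
\end{align*}
The inertias $J_T,J_G$, the displacements $D_p,D_m$ and the fluid capacitance $C_h$ are positive, and $k_{\mathrm{leak}}\ge0$. We assume that both friction coefficients $B_p$ and $B_m$ are positive, but we do not need the condition $J=J_T=J_G=1$ used in \cite{FkiPau}.

\begin{corollary}\label{cor:hyd}
For the hydrostatic transmission with $B_p,B_m>0$, the conclusions of Theorem~\ref{thm:main} hold with $\gamma=4n+1$.
\end{corollary}

\begin{proof}
Take $\zeta=(J_T^{1/2}(\Omega_p+\Theta),J_G^{1/2}(\Omega_m-\Theta),C_h^{1/2}P)$. Multiplying the four equations by $\Theta$, $\Omega_p+\Theta$, $\Omega_m-\Theta$ and $P$ and adding them gives
\[
\eta\cdot Q\eta=-B_p\Omega_p^2-B_m\Omega_m^2-k_{\mathrm{leak}}P^2.
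\]
Thus $\re Q\le0$, $Q_{11}=0$ and $Q_{22}=-(B_p+B_m)$. For an eigenvector with eigenvalue $is$, the condition $y_0=0$ gives $\Omega_p=\Omega_m=0$. Hence
\[
(isC_h+k_{\mathrm{leak}})P=0,\qquad isJ_T\Theta=-D_pP.
\]
These equations and $\Theta=isw'(1)$ imply $P=0$ and $\Theta=0$, whether or not $s=0$. So $\zeta=0$ and $F_2=0$, and Lemma~\ref{lem:mode} gives $w=0$.
\end{proof}

\end{document}
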